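# A WEAK-TO-STRONG CONVERGENCE PRINCIPLE WITH FINITE IDENTIFICATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke and Combettes showed that a Fejér-monotone method driven by a coherent sequence of operators with a common fixed point can be made strongly convergent. We obtain a stronger mode of convergence under a weaker hypothesis, still with one operator evaluation per iteration. Given any countable family of closed convex sets, our iterates converge strongly to a solution and eventually lie in each member of the family that contains it. In particular, they can be made to converge in each of countably many uniformly convex spaces that are continuously embedded in the ambient space and contain the limit. The method stores all the half-spaces it generates and solves auxiliary convex problems involving the given sets. Its limit is within a prescribed distance of the solution nearest to the starting point, and we prove that this distance cannot in general be zero.

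**AMS 2020 subject classification.** Primary: 47J25, 65J15; secondary: 47H05, 47H09, 65K10, 90C25.

**Key words.** Coherence, Fejér-monotonicity, finite identification, Haugazeau, infimal convolution, nested convex sets, outer approximation, strong convergence.

## 1 Introduction

Our setting is a real Hilbert space $\mathcal H$, whose scalar product and norm are written $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$. Put

$$H(x,y)=\{u\in\mathcal H\mid\langle u-y\mid x-y\rangle\le0\},$$

and let $\mathfrak T$ be the class of operators $T\colon\mathcal H\to\mathcal H$ such that $\operatorname{Fix}T\subset H(x,Tx)$ for every $x$. This class contains projectors, resolvents, and subgradient projectors, and its members have closed convex fixed point sets [2, Props. 2.3 and 2.6]. Given $(T_n)_{n\ge0}$ in $\mathfrak T$ and $\varepsilon\in\,]0,1]$, a point of $F=\bigcap_{n\ge0}\operatorname{Fix}T_n$ is commonly sought through the Fejér-monotone iteration

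$$x_{n+1}=x_n+(2-\varepsilon)(T_nx_n-x_n).\tag{1.1}$$

In 2001, Bauschke and Combettes [2] called $(T_n)_{n\ge0}$ *coherent* if $F$ contains the weak cluster points of every bounded sequence $(y_n)_{n\ge0}$ such that

$$\sum_{n\ge0}\|y_{n+1}-y_n\|^2<+\infty\quad\text{and}\quad\sum_{n\ge0}\|y_n-T_ny_n\|^2<+\infty.\tag{1.2}$$

Their main result [2, Thm. 4.2] concerns coherent sequences. If $F\ne\varnothing$, then (1.1) converges weakly to a point of $F$, while the iteration

$$x_{n+1}=P_{H(x_0,x_n)\cap H(x_n,T_nx_n)}\,x_0,\tag{1.3}$$

which originates with Haugazeau [15], converges strongly to the projection $P_Fx_0$. If $F=\varnothing$, then (1.3) terminates or $\|x_n\|\to+\infty$.

Related methods have been studied for general objectives [11], for Bregman distances [3], and with random cuts [17], and a variant of coherence is examined in [1]. Takahashi, Takeuchi, and Kubota [19] and Bauschke, Chen, and Wang [4] retain all the half-spaces. In the present notation, this amounts to

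$$C_0=\mathcal H,\qquad C_{n+1}=C_n\cap H(x_n,T_nx_n),\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.4}$$

It is shown in [4] that one then needs to test the operators only along strongly convergent sequences.

In the theorems on (1.3) and (1.4), convergence takes place in the norm of $\mathcal H$. This may be too coarse to reflect the structure of a solution. A sparse limit may be approached by iterates with the wrong support, and a smooth limit by iterates whose derivatives diverge. Let us say that a sequence $(x_n)_{n\ge0}$ with strong limit $\bar x$ *identifies* a closed set $K$ if

$$\bar x\in K\quad\Rightarrow\quad x_n\in K\ \text{ for all large }n.\tag{1.5}$$

Since $K$ is closed, this means that $x_n\in K\Leftrightarrow\bar x\in K$ for all large $n$. Neither (1.3) nor (1.4) has this property, even when $K$ is a line.

**Example 1.1** Let $\mathcal H=\ell^2$, with canonical basis $(e_j)_{j\ge0}$. Let $K=\mathbb Re_0$, and let $V$ be the Hilbert space with norm $\|x\|_V=(\sum_j4^j\langle x\mid e_j\rangle^2)^{1/2}$. Set $\beta_j=2^{-j-1}$ for odd $j$, $\beta_j=0$ for even $j$, and

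$$a_j=(2-2^{-j})e_0+\beta_je_{j+1},\qquad D_j=\bigcap_{l\le j}H(0,a_l).$$

For $l<j$ we have $\langle a_j-a_l\mid a_l\rangle\ge2^{-l-1}-\beta_l^2>0$. Hence $P_{D_j}0=a_j$, and the projection of $0$ onto $\bigcap_jD_j$ is $\lim a_j=2e_0$. Any sequence of projectors onto decreasing closed convex sets is coherent, because the distance to each of these sets is weakly lower semicontinuous.

Take $T_n=P_{D_n}$ and $x_0=0$. Then both (1.3) and (1.4) produce $x_{n+1}=a_n$. This is clear for $n=0$. If $x_n=a_{n-1}$, its projection onto $H(0,a_n)$ is $a_{n-1}+ta_n$ for some $t>0$. This point lies in $D_n$, since $\langle a_n\mid a_l\rangle\ge0$ for all $l$. Thus $H(x_n,T_nx_n)=H(0,a_n)$ and $x_{n+1}=a_n$. The limit $2e_0$ belongs to $K\subset V$, but $a_j\notin K$ and $\|a_j-2e_0\|_V\ge1$ for every odd $j$.

Identification of active constraints is classically derived from nondegeneracy conditions [9], [14] or from error bounds [13]; see [12] for recent work on degenerate primal-dual problems. Coherence provides no such information.

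Our aim is to show that it nevertheless suffices. Given arbitrary closed convex sets $(K_i)_{i\ge1}$ and a tolerance $\delta\in\,]0,1]$, we construct a method that evaluates $T_n$ once, at $x_n$, and obeys a trichotomy like that of [2] under a condition weaker than coherence. When $F\ne\varnothing$, its orbit converges strongly to a point of $F$ within $\delta$ of $P_Fx_0$ and identifies every $K_i$ (Theorem 4.3). As a result, a single orbit in $L^2$ can be made to converge in every space $W^{k,2}$, $k\in\mathbb N$, that contains its limit, with no prior knowledge of which ones do. A second version, which restarts (1.1), assumes only that (1.1) has a weak cluster point in $F$ from every starting point (Theorem 4.6).

There are two costs. First, the limit need not be exactly $P_Fx_0$, which is unavoidable (Proposition 4.7). Second, all the half-spaces are stored, as in (1.4), and the update requires solving auxiliary convex problems. We make no claim of numerical efficiency.

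The idea of treating the sets $K_i$ in order of priority is taken from the proof of the low basis theorem of Jockusch and Soare [16], especially its uniform version [7, Thm. 8.3]; see [18] for links between fixed point problems and computability. That argument either imposes or rejects each constraint. It gives no summability of the increments, and so it does not allow one to invoke (1.2). The main work of this paper is to recover this summability, with an almost optimal bound, by imposing the constraints partially.

Section 2 deals with one constraint. Section 3 constructs a selection from nested convex sets that handles countably many. The principle and its limits are the subject of Section 4, and Section 5 contains applications. We write $P_C$ and $d_C$ for the projector onto $C$ and the distance to $C$, $\iota_K$ for the function equal to $0$ on $K$ and to $+\infty$ elsewhere, and $t_+=\max\{t,0\}$. We agree that $0\cdot(+\infty)=0$. The words increasing and decreasing are used in the wide sense. The point $x_0$ and the number $\delta\in\,]0,1]$ are fixed, and

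$$\sigma=\delta^2/25,\qquad\Lambda=\sigma^2e^{1/\sigma^2}\ge1.$$

## 2 Partial enforcement of a constraint

Let $\Gamma$ be the class of proper lower semicontinuous functions $f\colon\mathcal H\to[0,+\infty]$ such that $f-\|\cdot\|^2$ is convex. By strong convexity, each $f\in\Gamma$ has weakly compact lower level sets and a unique minimizer $p$, and

$$(\forall x\in\mathcal H)\quad f(x)\ge f(p)+\|x-p\|^2.\tag{2.1}$$

In this section $K$ is a closed convex set, possibly empty. With $f\in\Gamma$ we associate its minimizer $p$ and the quantities

$$m=\min f,\qquad\mu=\inf(f+\iota_K),\qquad g=\mu-m\in[0,+\infty].$$

Thus $g$ is the cost of imposing $K$. If $g<+\infty$, then $f+\iota_K\in\Gamma$, and we call its minimizer $k$. The expression $0\,(k-p)$ stands for $0$ even if $k$ is undefined. Primes denote the same objects for a second function $f'\in\Gamma$. If $f\le f'$, then (2.1) yields, whenever the points involved are defined,

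$$\|k-p\|^2\le g,\qquad\|p'-p\|^2\le m'-m,\qquad\|k'-k\|^2\le\mu'-\mu.\tag{2.2}$$

We interpolate between $f$ and $f+\iota_K$ by a weighted infimal convolution. This is a standard way of averaging convex functions; see [5].

**Definition 2.1** *Let $f\in\Gamma$ and $w\in[0,1]$, with $w=0$ if $g=+\infty$. Set $M(f,K,0)=f$, $M(f,K,1)=f+\iota_K$, and, for $0<w<1$,*

$$M(f,K,w)\colon x\mapsto\inf\big\{(1-w)f(u)+wf(v)\ \big|\ u\in\mathcal H,\ v\in K,\ (1-w)u+wv=x\big\}.$$

**Proposition 2.2** *The function $\tilde f=M(f,K,w)$ has the following properties.*

(i) *$f\le\tilde f$, with equality on $K$.*

(ii) *$\tilde f\in\Gamma$.*

(iii) *The minimum of $\tilde f$ is $m+wg$, and it is attained at $p+w(k-p)$.*

(iv) *If $f\le f'\in\Gamma$ and $M(f',K,w)$ is defined, then $\tilde f\le M(f',K,w)$.*

*Proof.* Only the case $0<w<1$ needs an argument. (i): The inequality follows from the convexity of $f$. For $x\in K$, take $u=v=x$.

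(ii): The function $(u,v)\mapsto(1-w)f(u)+w(f+\iota_K)(v)$ is proper and has weakly compact lower level sets. Hence the infimum is attained when it is finite, and the lower level sets of $\tilde f$ are continuous linear images of weakly compact sets. So $\tilde f$ is proper and lower semicontinuous. Now let $(u_1,v_1)$ and $(u_2,v_2)$ be optimal for $z_1$ and $z_2$, and let $\lambda\in\,]0,1[$. The corresponding convex combination of these pairs gives

$$\tilde f(\lambda z_1+(1-\lambda)z_2)\le\lambda\tilde f(z_1)+(1-\lambda)\tilde f(z_2)-\lambda(1-\lambda)\big[(1-w)\|u_1-u_2\|^2+w\|v_1-v_2\|^2\big].$$

The bracket is at least $\|z_1-z_2\|^2$, so $\tilde f-\|\cdot\|^2$ is convex.

(iii): Minimize over $u$ and $v$ separately. (iv) is immediate from the definition. □

The weight $w$ will decrease slowly with the cost $g$. For a scale $\tau>0$, define on $[0,+\infty]$

$$\omega(t)=\min\big\{1,\big(\sigma^2\ln(\tau/t)\big)_+\big\},\qquad\varphi(t)=\int_0^t\omega,\tag{2.3}$$

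with $\omega(0)=1$ and $\omega(+\infty)=0$. The function $\omega$ is decreasing, equals $1$ on $[0,\tau e^{-1/\sigma^2}]$, vanishes on $[\tau,+\infty]$, and is Lipschitz with constant $\Lambda/\tau$. Moreover,

$$0<t\le t'<+\infty\quad\Rightarrow\quad\omega(t)-\omega(t')\le\sigma^2\ln(t'/t)\le\sigma^2(t'-t)/t.\tag{2.4}$$

The function $\varphi$ is concave and $0\le\varphi\le\tau$. The quantity $m+\varphi(g)$ will serve as a potential, much as smoothed minima do in online prediction [10].

**Proposition 2.3** *Let $f\le f'$ be in $\Gamma$ and set*

$$q=p+\omega(g)(k-p),\qquad q'=p'+\omega(g')(k'-p'),\qquad\Delta=m'+\varphi(g')-m-\varphi(g).$$

*Then $\Delta\ge0$ and $\|q'-q\|\le(1+4\sigma)\sqrt\Delta$.*

*Proof.* We first note that, for $\alpha\in[0,+\infty[$ and $v\in[0,\omega(\alpha)]$,

$$(\omega(\alpha)-v)^2\alpha\le2\sigma^2\int_\alpha^{+\infty}(\omega-v)_+.\tag{2.5}$$

This is trivial for $\alpha=0$. Otherwise, by (2.4), the integrand at $t$ is at least $(\omega(\alpha)-v-\sigma^2(t-\alpha)/\alpha)_+$, and integration gives (2.5).

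Put $a=m'-m\ge0$. If $\mu=+\infty$, then $\mu'=+\infty$, $\Delta=a$, and $q'-q=p'-p$, so (2.2) suffices. If $\mu<+\infty=\mu'$, then $\Delta=a+\int_g^{+\infty}\omega$. By (2.2) and (2.5) with $v=0$,

$$\|q'-q\|\le\sqrt a+\omega(g)\sqrt g\le(1+\sqrt2\,\sigma)\sqrt\Delta.$$

Suppose now that $\mu'<+\infty$. Put $b=\mu'-\mu\ge0$, $\alpha=\min\{g,g'\}$, and $\beta=\max\{g,g'\}$. Let $v$ be the mean value of $\omega$ on $[\alpha,\beta]$, with $v=\omega(\alpha)$ if $\alpha=\beta$. Since $g'-g=b-a$, we have $\Delta=(1-v)a+vb\ge0$. Furthermore,

$$q'-q=\big[(1-v)(p'-p)+v(k'-k)\big]+(\omega(g')-v)(k'-p')-(\omega(g)-v)(k-p).$$

By (2.2) and the convexity of $\|\cdot\|^2$,

$$\|q'-q\|\le\sqrt\Delta+(\omega(\alpha)-v)\sqrt\alpha+(v-\omega(\beta))\sqrt\beta.\tag{2.6}$$

We may therefore assume that $\alpha<\beta$. By the definition of $v$, the integrals $\int_\alpha^\beta(\omega-v)_+$ and $\int_\alpha^\beta(v-\omega)_+$ have a common value $I$. Since $0\le\omega\le1$ and $\beta-\alpha=|b-a|$,

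$$I\le\min\{1-v,v\}\max\{a,b\}\le\Delta.$$

As $\omega\le v$ on $[\beta,+\infty[$, (2.5) shows that the second term on the right of (2.6) is at most $\sqrt2\,\sigma\sqrt\Delta$.

For the third term, put $r=v-\omega(\beta)$. The function $t\mapsto\ln(\beta/t)$ is decreasing, so its mean on $[\alpha,\beta]$ is at most its mean on $[0,\beta]$, which is $1$. Hence $r\le\sigma^2$ by (2.4). Since $\omega\ge v$ on $[0,\alpha]$, another use of (2.4) gives

$$I=\int_0^\beta(v-\omega)_+\ge\int_{\beta/2}^\beta\Big(r-\frac{2\sigma^2(\beta-t)}\beta\Big)_+dt=\frac{r^2\beta}{4\sigma^2},$$

where the last equality uses $r\le\sigma^2$. Thus $r\sqrt\beta\le2\sigma\sqrt\Delta$, and the claim follows from $\sqrt2+2\le4$. □

## 3 An abstract selection method

From now on, $(K_i)_{i\ge1}$ is a sequence of closed convex subsets of $\mathcal H$. They may be empty, and no assumption is made on their intersections.

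Each $K_i$ is assigned a scale $\tau_i$ and a mesh $h_i$, which depend only on $\delta$. Set $\tau_1=\sigma/2$. Given $\tau_i$ and $h_1,\dots,h_{i-1}$, let $\omega_i$ and $\varphi_i$ be the functions (2.3) with $\tau=\tau_i$. Choose $h_i>0$ so small that

$$3h_i\le\tau_ie^{-1/\sigma^2}\quad\text{and}\quad\frac{40\rho_i}\sigma\prod_{j=1}^i\frac8{h_j}\le2^{-i}\sigma,\qquad\text{where }\rho_i=\frac{\Lambda^2h_i^2}{\tau_i}.\tag{3.1}$$

This is possible because $\rho_i/h_i\to0$ as $h_i\to0$. The function $1-\omega_i$ takes finitely many values on $h_i\mathbb N$; let $\gamma_i$ be the least positive one. Finally, choose

$$0<\tau_{i+1}\le\tfrac13\min\{\tau_i,\rho_i,\gamma_ih_i\}.\tag{3.2}$$

The tails $r_i=\sum_{j>i}\tau_j$ satisfy $r_i\le3\tau_{i+1}/2$. Consequently,

$$(\forall i\ge0)\ \ r_i\le2^{-i}\sigma,\qquad(\forall i\ge1)\ \ r_i\le\tfrac12\min\{\rho_i,\gamma_ih_i\}.\tag{3.3}$$

**Algorithm 3.1** *Given a nonempty closed convex set $C$, set $f_0=\|\cdot-x_0\|^2+\iota_C$. For $i=1,2,\dots$, proceed as follows.*

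Step 1. *Set $m_{i-1}=\min f_{i-1}$, $\mu_i=\inf(f_{i-1}+\iota_{K_i})$, and $g_i=\mu_i-m_{i-1}$.*

Step 2. *Set $\hat g_i=h_i\big(\lceil\mu_i/h_i\rceil-\lfloor m_{i-1}/h_i\rfloor\big)$, with $\hat g_i=+\infty$ if $\mu_i=+\infty$.*

Step 3. *Set $w_i=\omega_i(\hat g_i)$ and $f_i=M(f_{i-1},K_i,w_i)$.*

*For $i\ge0$, the minimizer of $f_i$ is denoted by $p_i$.*

By Proposition 2.2, the construction is well defined and each $f_i$ lies in $\Gamma$. Note that $g_i\le\hat g_i\le g_i+2h_i$. When the set needs to be shown, we write $f_i^C$, $p_i(C)$, $w_i(C)$, and so on. Primes refer to a second nonempty closed convex set $C'$.

**Proposition 3.2** *The following hold in Algorithm 3.1.*

(i) *For $i\ge1$, $f_{i-1}\le f_i$ and $m_i-m_{i-1}=w_ig_i\le\tau_i$.*

(ii) *For $j\ge i\ge0$, $p_j\in C$ and $\|p_j-p_i\|^2\le m_j-m_i\le r_i$. In particular, $(p_j)_{j\ge0}$ converges strongly to a point $s=s(C)$, and $\|s-p_i\|^2\le r_i$.*

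(iii) *Let $j\ge i\ge1$. If $w_i=1$, then $p_j\in K_i$. If $w_i<1$, then $\mu_i\ge m_j+\gamma_ih_i/2$.*

(iv) *For $j\ge0$, $\|p_j-x_0\|^2\le m_j\le d_C(x_0)^2+\sigma$. Moreover, $m_j\le\|z-x_0\|^2$ for every $z\in C\cap\bigcap_iK_i$.*

(v) *If $C'\subset C$, $i\ge0$, and $w_j'=w_j$ for $1\le j\le i$, then $f_i\le f_i'$ and $\|p_i'-p_i\|^2\le m_i'-m_i$.*

*Proof.* (i): Use Proposition 2.2(i) and (iii), and observe that $w_i>0$ forces $g_i\le\hat g_i<\tau_i$.

(ii): We have $f_0(p_j)\le f_i(p_j)\le m_j$. Now apply (2.1) and (i).

(iii): If $w_i=1$, then $f_j\ge f_i\ge\iota_{K_i}$. If $w_i<1$, then $1-w_i\ge\gamma_i$ and $\hat g_i>\tau_ie^{-1/\sigma^2}\ge3h_i$, so that $g_i\ge h_i$. The claim is trivial if $\mu_i=+\infty$. Otherwise, by (3.3),

$$\mu_i-m_j=(1-w_i)g_i-(m_j-m_i)\ge\gamma_ih_i-r_i\ge\gamma_ih_i/2.$$

(iv): The first assertion follows from $f_0(p_j)\le m_j\le m_0+r_0$. For the second, Proposition 2.2(i) gives $f_j(z)=f_0(z)$.

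(v): Apply Proposition 2.2(iv) inductively, and then (2.2). □

We next estimate the displacement of $s(C)$ when $C$ shrinks and some weight changes. Define

$$c_i(w)=\sup_{0\le t<+\infty}\big(\varphi_i(t)-wt\big),\qquad b_i=w_ig_i+c_i(w_i),\qquad\Phi(C)=m_0+\sum_{i\ge1}b_i.$$

**Proposition 3.3** *Let $C'\subset C$ be nonempty closed convex sets. Then:*

(i) *$0\le\Phi(C)\le d_C(x_0)^2+\sigma$.*

(ii) *If $w_i'=w_i$ for every $i$, then $\|s'-s\|^2\le\Phi(C')-\Phi(C)$.*

(iii) *If $i$ is the first index such that $w_i'\ne w_i$, then*

$$\|s'-s\|^2\le(1+10\sigma)\big(\Phi(C')-\Phi(C)+40\rho_i/\sigma\big).$$

*Proof.* (i): If $g_i=+\infty$, then $b_i=\varphi_i(+\infty)$. Otherwise $w_i$ is the derivative of the concave function $\varphi_i$ at $\hat g_i$. The supremum defining $c_i(w_i)$ is then attained at $\hat g_i$, and

$$b_i=\varphi_i(\hat g_i)-w_i(\hat g_i-g_i)=\varphi_i(g_i)+\int_{g_i}^{\hat g_i}\big(\omega_i(t)-\omega_i(\hat g_i)\big)\,dt.$$

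The integral lies between $0$ and $2\Lambda h_i^2/\tau_i\le2\rho_i$. Hence, in both cases,

$$0\le b_i\le\tau_i\quad\text{and}\quad\varphi_i(g_i)\le b_i\le\varphi_i(g_i)+2\rho_i.\tag{3.4}$$

Together with $r_0\le\sigma$, this proves (i).

(ii): By Proposition 3.2(i), for every $i\ge1$,

$$\Phi(C)=m_{i-1}+\sum_{j<i}c_j(w_j)+b_i+\sum_{j>i}b_j.\tag{3.5}$$

If all the weights agree, it follows that $\Phi(C')-\Phi(C)=\lim_i(m_i'-m_i)$. It remains to let $i\to+\infty$ in Proposition 3.2(v).

(iii): Proposition 3.2(v) gives $f_{i-1}\le f_{i-1}'$. Apply Proposition 2.3 to these functions, with $K=K_i$ and $\tau=\tau_i$, and let $q$, $q'$, and $\Delta$ be as defined there. The sum over $j<i$ in (3.5) is the same for $C$ and $C'$. Therefore (3.3) and (3.4) give

$$\Delta\le\Phi(C')-\Phi(C)+3\rho_i.\tag{3.6}$$

If $g_i\ge\tau_i$, then $w_i=\omega_i(g_i)=0$ and $p_i=q$. Otherwise, by Proposition 2.2(iii) and (2.2),

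$$\|p_i-q\|\le|\omega_i(\hat g_i)-\omega_i(g_i)|\sqrt{g_i}\le\frac{2\Lambda h_i}{\tau_i}\sqrt{\tau_i}=2\sqrt{\rho_i}.$$

Since $\|s-p_i\|^2\le r_i\le\rho_i$, we get $\|s-q\|\le3\sqrt{\rho_i}$. In the same way, $\|s'-q'\|\le3\sqrt{\rho_i}$. The Cauchy–Schwarz inequality now yields

$$\|s'-s\|^2\le\big((1+4\sigma)\sqrt\Delta+6\sqrt{\rho_i}\big)^2\le\big((1+4\sigma)^2+\sigma\big)\big(\Delta+36\rho_i/\sigma\big).$$

As $\sigma\le1/25$, the first factor is at most $1+10\sigma$. We conclude with (3.6). □

The next theorem involves no operators and applies to any outer approximation scheme with nested sets.

**Theorem 3.4** *Let $\mathcal H=C_0\supset C_1\supset\cdots$ be nonempty closed convex sets, let $C=\bigcap_nC_n$, and set $x_n=p_n(C_n)\in C_n$. If $C=\varnothing$, then $\|x_n\|\to+\infty$. If $C\ne\varnothing$, then:*

(i) *$(x_n)_{n\ge0}$ converges strongly to a point $\bar x\in C$.*

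(ii) *$\|\bar x-x_0\|^2\le d_C(x_0)^2+\delta^2$, and $\|\bar x-x_0\|\le\|z-x_0\|$ for every $z\in C\cap\bigcap_iK_i$.*

(iii) *$(x_n)_{n\ge0}$ identifies every $K_i$.*

(iv) *$\big(\sum_{n\ge0}\|x_{n+1}-x_n\|^2\big)^{1/2}\le(1+\delta)d_C(x_0)+\delta$.*

*Proof.* The notation is consistent, since $p_0(\mathcal H)=x_0$. Every weak cluster point of $(x_n)_{n\ge0}$ lies in $C$. If $C=\varnothing$, there is therefore no bounded subsequence. Assume henceforth that $C\ne\varnothing$, and put $d=d_C(x_0)$.

We begin by counting the changes of the weights. The integers $\ell_n=\lfloor m_0(C_n)\rfloor$ increase and lie in $[0,d^2]$. Call a maximal interval of $\mathbb N$ on which $(\ell_n,w_1(C_n),\dots,w_i(C_n))$ is constant an *$i$-block*, and let $N_i$ be the number of $i$-blocks. We claim that

$$N_i\le(1+d^2)\prod_{j=1}^i\frac8{h_j}.\tag{3.7}$$

This is clear for $i=0$. Let $i\ge1$, and consider an $(i-1)$-block, on which $\ell_n=\ell$. By Proposition 3.2(iv) and (v), on this block $m_{i-1}(C_n)$ increases within $[\ell,\ell+2]$, and $\tilde\mu_n=\min\{\mu_i(C_n),\ell+3\}$ increases within $[\ell,\ell+3]$.

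Replacing $\mu_i(C_n)$ by $\tilde\mu_n$ in Step 2 does not alter $w_i(C_n)$. Indeed, if the two numbers differ, both lead to $\hat g_i\ge1>\tau_i$ and hence to the weight $0$. So $w_i(C_n)$ is determined by the increasing integers $\lfloor m_{i-1}(C_n)/h_i\rfloor$ and $\lceil\tilde\mu_n/h_i\rceil$. These change at most $2/h_i+1$ and $3/h_i+1$ times, respectively. The block therefore splits into at most $5/h_i+3\le8/h_i$ $i$-blocks, which proves (3.7).

In particular, for each $i$ there exists $n_i\ge i$ such that $w_1(C_n),\dots,w_i(C_n)$ are constant for $n\ge n_i$.

(i): For $n'\ge n\ge n_i$, Proposition 3.2(ii) and (v) give

$$\|x_{n'}-x_n\|\le2\sqrt{r_i}+\sqrt{m_i(C_{n'})-m_i(C_n)}.$$

The sequence $(m_i(C_n))_{n\ge n_i}$ increases and is bounded by $d^2+\sigma$. Since $r_i\to0$, $(x_n)_{n\ge0}$ is a Cauchy sequence. Its limit lies in every $C_n$.

(ii): Pass to the limit in Proposition 3.2(iv), using $d_{C_n}(x_0)\le d$ and $\sigma\le\delta^2$.

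(iii): Suppose that $\bar x\in K_i$, and put $\nu=\limsup_nm_n(C_n)\le d^2+\sigma$. For $n'\ge n\ge n_i$, Proposition 3.2(v) and (i) yield

$$f_{i-1}^{C_n}(x_{n'})\le f_{i-1}^{C_{n'}}(x_{n'})\le f_{n'}^{C_{n'}}(x_{n'})=m_{n'}(C_{n'}).$$

Letting $n'\to+\infty$ and using lower semicontinuity, we obtain

$$\mu_i(C_n)\le f_{i-1}^{C_n}(\bar x)\le\nu.$$

If the final value of $w_i(C_n)$ were less than $1$, Proposition 3.2(iii) would give $m_n(C_n)+\gamma_ih_i/2\le\nu$ for all $n\ge n_i$. This contradicts the definition of $\nu$. The final value is thus $1$, and Proposition 3.2(iii) shows that $x_n\in K_i$ for all $n\ge n_i$.

(iv): Put $s_n=s(C_n)$ and apply Proposition 3.3 to each pair $C_{n+1}\subset C_n$. A given index $i$ occurs in item (iii) of that proposition for at most $N_i$ values of $n$. The increments of $\Phi$ telescope, so (3.1) and (3.7) give

$$\begin{aligned}\sum_{n\ge0}\|s_{n+1}-s_n\|^2&\le(1+10\sigma)\Big(d^2+\sigma+\sum_{i\ge1}\frac{40\rho_iN_i}\sigma\Big)\\&\le(1+10\sigma)\big((1+\sigma)d^2+2\sigma\big)\\&\le(1+12\sigma)d^2+4\sigma.\end{aligned}$$

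On the other hand, $\sum_n\|x_n-s_n\|^2\le\sum_nr_n\le2\sigma$. By Minkowski's inequality,

$$\Big(\sum_{n\ge0}\|x_{n+1}-x_n\|^2\Big)^{1/2}\le(1+6\sigma)d+2\sqrt\sigma+2\sqrt{2\sigma}\le(1+\delta)d+\delta.\qquad\square$$

## 4 The weak-to-strong convergence principle with identification

As in [4], retaining the half-spaces allows us to test the operators along strongly convergent sequences only.

**Definition 4.1** *A sequence $(T_n)_{n\ge0}$ in $\mathfrak T$ is* norm-coherent *if every strongly convergent sequence $(y_n)_{n\ge0}$ satisfying (1.2) has its limit in $\bigcap_n\operatorname{Fix}T_n$.*

Every coherent sequence is norm-coherent.

**Algorithm 4.2** *Set $C_0=\mathcal H$. At iteration $n$, set $C_{n+1}=C_n\cap H(x_n,T_nx_n)$. If $C_{n+1}=\varnothing$, stop. Otherwise, set $x_{n+1}=p_{n+1}(C_{n+1})$.*

**Theorem 4.3** (Trichotomy) *Let $(K_i)_{i\ge1}$ be closed convex subsets of $\mathcal H$, let $x_0\in\mathcal H$, and let $\delta\in\,]0,1]$. Suppose that $(T_n)_{n\ge0}$ is norm-coherent, and put $F=\bigcap_n\operatorname{Fix}T_n$. Then the orbit of Algorithm 4.2 falls under exactly one of the following cases.*

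(a) *$F\ne\varnothing$ and $(x_n)_{n\ge0}$ converges strongly to a point $\bar x\in F$.*

(b) *$F=\varnothing$ and $\|x_n\|\to+\infty$.*

(c) *$F=\varnothing$ and the orbit is finite.*

*Furthermore, in case* (a):

(i) *For every $i\ge1$, $\bar x\in K_i$ if and only if $x_n\in K_i$ for all large $n$.*

(ii) *$\|\bar x-P_Fx_0\|\le\delta$. If $P_Fx_0\in\bigcap_iK_i$, then $\bar x=P_Fx_0$.*

(iii) *$\sum_{n\ge0}\|x_n-T_nx_n\|^2\le\sum_{n\ge0}\|x_{n+1}-x_n\|^2\le\big((1+\delta)d_F(x_0)+\delta\big)^2$.*

*Proof.* Since $T_n\in\mathfrak T$, every $C_n$ contains $F$. Termination therefore implies (c). Suppose that the orbit is infinite, and put $C=\bigcap_nC_n\supset F$. If $C=\varnothing$, Theorem 3.4 gives (b).

Let $C\ne\varnothing$. By Theorem 3.4, the orbit converges strongly to some $\bar x$ and its increments are square-summable. The half-space $H(x_n,T_nx_n)$ contains $x_{n+1}$, and $T_nx_n$ is its nearest point to $x_n$. Hence

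$$\|x_n-T_nx_n\|\le\|x_{n+1}-x_n\|.$$

The orbit thus satisfies (1.2), and norm-coherence gives $\bar x\in F$. This is case (a).

Items (i) and (iii) follow from Theorem 3.4(iii) and (iv), since $K_i$ is closed and $d_C\le d_F$. For (ii), the inclusion $\bar x\in F$ implies

$$\|\bar x-P_Fx_0\|^2\le\|\bar x-x_0\|^2-d_F(x_0)^2.\tag{4.1}$$

By Theorem 3.4(ii), the right-hand side is at most $\delta^2$, and it is at most $0$ when $P_Fx_0\in\bigcap_iK_i$. □

**Remark 4.4** If $K_i=\mathcal H$ for every $i$, then Algorithm 4.2 reduces to (1.4), and we recover for that iteration the trichotomy of [2, Thm. 4.2(ii)], with limit $P_Fx_0$. For an arbitrary family, the bound in (iii) tends to $d_F(x_0)^2$ as $\delta\to0$. This value cannot be lowered, since $T_n\equiv P_F$ gives $\|x_0-T_0x_0\|=d_F(x_0)$.

Increments and residuals that merely tend to zero would not suffice in the above proof, even for coherent sequences. On $\mathbb R$, let $T_nx=0$ for $x\ne1$ and $T_n1=1-(n+1)^{-1/2}$, so that $T_n\in\mathfrak T$ and $F=\{0\}$. A sequence with vanishing increments and residuals either tends to $0$ or is eventually equal to $1$. Both cases occur, but (1.2) excludes the second, so $(T_n)_{n\ge0}$ is coherent.

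**Remark 4.5** Computing $p_n(C_n)$ requires no evaluation of the operators. Unwinding Definition 2.1 shows that level $i$ of Algorithm 3.1 is a projection problem, possibly infeasible, in a weighted product of at most $2^{i-1}$ copies of $\mathcal H$. Its constraints involve only the stored half-spaces and $K_1,\dots,K_i$.

The number of levels may grow as slowly as desired. Let $L\colon\mathbb N\to\mathbb N$ increase to $+\infty$, with $L(0)=0<L(1)$. In (3.2), take $\tau_{i+1}$ small enough that also $\frac32\tau_{i+1}\operatorname{card}L^{-1}(i)\le2^{-i}\sigma$. Then $\sum_nr_{L(n)}\le2\sigma$, and the proofs apply to $x_n=p_{L(n)}(C_n)$ once $n_i$ is chosen with $L(n_i)\ge i$.

If (1.1) may be restarted, its weak convergence alone is enough. The following scheme interleaves the runs of (1.1) issued from $x_0,x_1,\dots$, following the schedule of [2, Ex. 5.2]. It still uses one operator evaluation per iteration.

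**Theorem 4.6** *Let $(T_n)_{n\ge0}$ be in $\mathfrak T$, put $F=\bigcap_n\operatorname{Fix}T_n$, and let $\varepsilon\in\,]0,1]$. Suppose that, from every starting point, the orbit of (1.1) has a weak cluster point in $F$. Set $C_0=\mathcal H$. At iteration $n$, write $n+1=2^j(2l+1)$ with $j,l\in\mathbb N$, put $y_{j,0}=x_j$ if $l=0$, and set*

$$\begin{aligned}y_{j,l+1}&=y_{j,l}+(2-\varepsilon)(T_ly_{j,l}-y_{j,l}),\\C_{n+1}&=C_n\cap H(y_{j,l},T_ly_{j,l}),\\x_{n+1}&=p_{n+1}(C_{n+1}).\end{aligned}$$

*Then $(x_n)_{n\ge0}$ converges strongly to a point $\bar x\in F$, and items* (i) *and* (ii) *of Theorem 4.3 hold.*

*Proof.* The iteration is well defined, because $j\le n$ and $\varnothing\ne F\subset C_n$. By Theorem 3.4, the orbit converges strongly to some $\bar x\in\bigcap_nC_n$ and identifies every $K_i$.

Fix $j$ and $l$, and write $y=y_{j,l}$. Since $\bar x\in H(y,T_ly)$,

$$\|y_{j,l+1}-\bar x\|^2-\|y-\bar x\|^2=2(2-\varepsilon)\langle\bar x-T_ly\mid y-T_ly\rangle-\varepsilon(2-\varepsilon)\|y-T_ly\|^2\le0.$$

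Hence $(y_{j,l})_{l\ge0}$ stays in the closed ball with center $\bar x$ and radius $\|x_j-\bar x\|$. This sequence has a weak cluster point in $F$, so $d_F(\bar x)\le\|x_j-\bar x\|$. Letting $j\to+\infty$ gives $\bar x\in F$. Item (ii) follows from (4.1) as before. □

We end this section with two limits on what can be achieved. Call a method *causal* if $x_n$ is a function of $(x_0,T_0,\dots,T_{n-1})$. No restriction is placed on its memory or on the number of evaluations it makes.

**Proposition 4.7**

(i) *Let $\mathcal H$, $K$, and $V$ be as in Example 1.1, and let $x_0=0$. Suppose that a causal method converges strongly to $P_Fx_0$ for every coherent sequence of projectors with $F\ne\varnothing$. Then there is such a sequence for which $P_Fx_0\in K\subset V$, while the orbit neither identifies $K$ nor converges in $V$.*

(ii) *For every causal method on $\mathbb R$ and every starting point, there is a coherent sequence of projectors with $F\ne\varnothing$ such that $x_n\notin F$ for all $n$.*

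*Proof.* (i): We construct integers $0=n_0<n_1<\cdots$ and set $T_n=P_{D_{2l+1}}$ for $n_l\le n<n_{l+1}$. Suppose that $n_l$ has been chosen, and provisionally put $T_n=P_{D_{2l+1}}$ for all $n\ge n_l$. This sequence is coherent, so the method converges to $a_{2l+1}$. Choose $n_{l+1}>n_l$ such that

$$\langle x_{n_{l+1}}\mid e_{2l+2}\rangle\ge\beta_{2l+1}/2=2^{-2l-3}.$$

By causality, later choices do not affect this iterate. The final sequence is coherent and $P_F0=2e_0$. However, for every $l$, $x_{n_{l+1}}\notin K$ and $\|x_{n_{l+1}}-2e_0\|_V\ge1/2$, the norm being possibly infinite.

(ii): Choose recursively decreasing compact intervals $I_n$ of positive length such that $x_n\notin I_n$, and set $T_n=P_{I_n}$. □

By (i), no causal method satisfies Theorem 4.3(i) and (ii) with $\delta=0$, even for a single set. By (ii), the countable family cannot be replaced by the family of all closed convex sets, since $F$ itself would then have to be identified.

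## 5 Applications

In Sections 5.1 and 5.2, $(x_n)_{n\ge0}$ and $\bar x$ are as in Theorem 4.3(a) or Theorem 4.6. The results thus apply, when a solution exists, to the coherent sequences of [2, §§5–6], which are built from resolvents, nonexpansive operators, and subgradient projectors. The families of sets used below can be merged, since their union is countable.

### 5.1 Convex functions and stronger norms

**Corollary 5.1** *Let $(\psi_j)$ be a countable family of lower semicontinuous convex functions from $\mathcal H$ to $]-\infty,+\infty]$. Let $(V_j)$ be a countable family of uniformly convex Banach spaces continuously embedded in $\mathcal H$. Suppose that $(K_i)_{i\ge1}$ includes the sets $\{x\mid\psi_j(x)\le r\}$ and $\{x\in V_j\mid\|x\|_{V_j}\le r\}$ for all $j$ and all $r\in\mathbb Q$. Then:*

(i) *$\psi_j(x_n)\to\psi_j(\bar x)$ for every $j$.*

(ii) *For every $j$ such that $\bar x\in V_j$, we have $x_n\in V_j$ for all large $n$, and $\|x_n-\bar x\|_{V_j}\to0$.*

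*Proof.* (i): Lower semicontinuity gives $\psi_j(\bar x)\le\liminf_n\psi_j(x_n)$. For each rational $r>\psi_j(\bar x)$, identification gives $\psi_j(x_n)\le r$ for all large $n$.

(ii): Since $V_j$ is reflexive, its closed balls are weakly compact in $V_j$, and hence in $\mathcal H$. They are therefore admissible sets, and $\|\cdot\|_{V_j}$, extended by $+\infty$, is lower semicontinuous on $\mathcal H$. As in (i), $\|x_n\|_{V_j}\to\|\bar x\|_{V_j}$. A tail of the orbit is thus bounded in $V_j$, and its only possible weak cluster point there is $\bar x$. In a uniformly convex space, weak convergence together with convergence of the norms implies strong convergence. □

**Corollary 5.2** *Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain and let $\mathcal H=L^2(\Omega)$. Suppose that $(K_i)_{i\ge1}$ includes the closed balls with center $0$ and rational radius of the spaces $W^{k,p}(\Omega)$, for $k\in\mathbb N$ and rational $p\ge2$. Then $x_n\to\bar x$ in each of these spaces that contains $\bar x$. If $\bar x\in C^\infty(\overline\Omega)$, in particular if $F\subset C^\infty(\overline\Omega)$, then for every $k$ a tail of the orbit converges to $\bar x$ in $C^k(\overline\Omega)$.*

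*Proof.* These spaces are uniformly convex in their usual norms and embed continuously in $L^2(\Omega)$, so Corollary 5.1(ii) applies. The last assertion follows from the Sobolev embedding $W^{k+1,p}(\Omega)\subset C^k(\overline\Omega)$ for $p>N$. □

The operators $T_n$ are not required to preserve any of these spaces.

### 5.2 Supports and finite convergence

**Corollary 5.3**

(i) *Let $\mathcal H=\ell^2$, and suppose that $(K_i)_{i\ge1}$ includes $\{e_j\}^\perp$ and $\operatorname{span}\{e_0,\dots,e_j\}$ for every $j$. If $\bar x$ has finite support, then $x_n$ has the same support and signs as $\bar x$ for all large $n$.*

(ii) *Let $\mathcal H=\mathbb R^N$, and suppose that $(K_i)_{i\ge1}$ includes all closed half-spaces with rational data. If $F$ is a finite intersection of such half-spaces, then $x_n\in F$ for all large $n$.*

*Proof.* (i): Choose $j$ such that $\bar x\in\operatorname{span}\{e_0,\dots,e_j\}$. Eventually $x_n$ lies in this subspace and in each of the finitely many hyperplanes $\{e_l\}^\perp$, $l\le j$, that contain $\bar x$. The remaining coordinates have nonzero limits.

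(ii): Each of the finitely many half-spaces defining $F$ contains $\bar x$ and is identified. □

No nondegeneracy condition or error bound is needed, and in (ii) the half-spaces defining $F$ need not be known. We obtain no bound on the iteration at which identification occurs.

### 5.3 Common zeros of monotone operators

Our last application uses square-summability directly. The condition on the step sizes is that of Brézis and Lions [8], imposed on each operator.

**Corollary 5.4** *Let $(A_j)_{j\in J}$ be a countable family of maximal monotone operators, and put $S=\bigcap_jA_j^{-1}0$. Let $\mathrm j\colon\mathbb N\to J$ and $(\lambda_n)_{n\ge0}\subset\,]0,+\infty[$ satisfy*

$$(\forall j\in J)\quad\sum_{\{n\mid\mathrm j(n)=j\}}\lambda_n^2=+\infty.\tag{5.1}$$

*Then the conclusions of Theorem 4.3 hold with $T_n=(\operatorname{Id}+\lambda_nA_{\mathrm j(n)})^{-1}$ and $F=S$.*

*Proof.* The operators $T_n$ lie in $\mathfrak T$, and $F=S$ because $\mathrm j$ is onto. We verify norm-coherence. Let $y_n\to y$ strongly and suppose that (1.2) holds. Then $T_ny_n\to y$. The vectors $u_n=(y_n-T_ny_n)/\lambda_n$ satisfy

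$$u_n\in A_{\mathrm j(n)}T_ny_n\quad\text{and}\quad\sum_{n\ge0}\lambda_n^2\|u_n\|^2<+\infty.$$

Fix $j\in J$. By (5.1), $u_n\to0$ along a subsequence on which $\mathrm j(n)=j$. Since the graph of $A_j$ is closed, $0\in A_jy$. Hence $y\in S$. □
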